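# Convex Coradiant Sets and Their Continuous Cogauges: A Short Proof

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of a theorem of Zaffaroni on nonempty, proper, closed, convex coradiant subsets of a real normed space. Such a set has a continuous superlinear cogauge if and only if its outer kernel is a neighbourhood of the origin, and if and only if its reverse polar is reducible. The proof uses two elementary inequalities and one separation of a segment from the set. When these conditions hold, the same inequalities also give a short proof of his results on the greatest continuous superlinear cogauge and its support set.

*Keywords:* Convex sets, coradiant sets, cogauge, outer kernel, reverse polar

*2020 Mathematics Subject Classification:* 52A07, 52A30, 46A55

## 1. Introduction

This paper deals with the representation of convex coradiant sets by superlinear functions. We call a subset $C$ of a normed space $X$ *coradiant* when it misses the origin and $tC\subseteq C$ for every $t\ge 1$. A *cogauge* of $C$ is a positively homogeneous function $F$ such that $C=\{x\in X: F(x)\ge 1\}$.

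A closed convex set containing the origin has a continuous Minkowski gauge exactly when it is a neighbourhood of the origin. For a closed convex coradiant set, neither of the classical constructions gives a cogauge that is both concave and continuous. Outside the closed cone generated by the set, the concave gauge of Barbara and Crouzeix [1] equals $-\infty$, while the Minkowski cogauge studied by Rubinov [5] equals $0$, which destroys concavity. Zaffaroni [7, Theorem 3.6] determined when a cogauge with both properties exists, by a primal condition on the outer kernel of the set and by a dual condition on its reverse polar. He also proved that there is then a greatest such cogauge, and computed its support set [7, Theorems 4.5–4.7].

The related later work known to us concerns the least sublinear gauge of a convex set containing the origin. Basu, Cornuéjols and Zambelli [2] identified it for closed convex neighbourhoods of the origin in $\mathbb R^n$, using Straszewicz's theorem on exposed points. Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [3] studied it in their theory of cut-generating functions. Zaffaroni [8] treated it in normed spaces, again by means of the outer kernel. For the coradiant theorems we know of no proofs other than those in [7].

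Our purpose is to prove these four theorems of [7] more simply and under their original hypotheses. The guiding remark is that a superlinear cogauge $F$ should be read at two levels. If $F(x)\ge 1$, then $x$ lies in $C$. If $F(x)\ge -1$, then $-x$ lies in the outer kernel of $C$.

Section 2 contains the definitions, and Section 3 proves the characterization. We keep from [7] the order of the implications, the idea of following a linear functional along a ray, and the choice of the cogauge. The remark on the level $-1$ replaces the dual representation of $F$ in the first implication. In the last implication we check the level set directly. This removes the concave gauge, weak* compactness, the closedness of a generated cone and its identification with a polar cone.

The gain is larger in Section 4, which treats the greatest cogauge. The route in [7] passes through coradiative sets, supergradients of the concave gauge, a four-step description of the outer kernel and a separation argument with three cases. Here the two levels give a single comparison inequality, and all three theorems follow from it and a supporting hyperplane argument. No result of [7] is assumed.

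Throughout, $X$ is a real normed space with topological dual $X'$. In either space, $B_r$ is the closed ball of radius $r$ about the origin. We write $\operatorname{int}$ for the interior, $\operatorname{conv}$ for the convex hull and $\operatorname{cl}^*$ for the weak* closure in $X'$. We set $[F\ge k]=\{x\in X:F(x)\ge k\}$. A function is *superlinear* if it is real valued, positively homogeneous and superadditive. For real valued cogauges this is the same as being concave.

## 2. Preliminaries on kernels and polars

Let $\mathcal K$ be the class of nonempty, closed, convex, coradiant subsets of $X$. Some conventions count $X$ itself as coradiant. It has to be left out here, since superlinear functions vanish at the origin. The terminology below is that of [7].

**Definition 2.1.** The *outer kernel* of $C\subseteq X$ is the set

$$\operatorname{oker}C=\{z\in X:\ z+t(c-z)\in C,\ \forall c\in C,\ \forall t\ge 1\}.$$

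A set $C\in\mathcal K$ is *strongly shady* if $0\in\operatorname{int}\operatorname{oker}C$.

Equivalently, $z\in \operatorname{oker}C$ when $z+s(x-z)\notin C$ for all $x\notin C$ and $s\in(0,1]$. This is the contrapositive of the condition above, with $s=1/t$.

**Definition 2.2.** The *polar* and the *reverse polar* of $A\subseteq X$ are

$$A^\circ=\{\ell\in X':\ell(a)\le 1,\ \forall a\in A\},\qquad A^\oplus=\{\ell\in X':\ell(a)\ge 1,\ \forall a\in A\}.$$

The *shadow* of $D\subseteq X'$ is $\operatorname{shw}D=\{td:\ d\in D,\ t\ge1\}$. The reverse polar $A^\oplus$ is *reducible* if $A^\oplus=\operatorname{shw}(A^\oplus\cap B_M)$ for some $M>0$.

For a nonempty set $D\subseteq B_M\subseteq X'$, the function

$$i_D(x)=\inf\{\ell(x):\ell\in D\}$$

is superlinear and $M$-Lipschitz, since it is a real valued infimum of linear $M$-Lipschitz functions. The *support set* of a superlinear function $F$ is $\partial F=\{\ell\in X':\ell\ge F\}$.

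We rely only on the following standard forms of the separation theorem (see [6, Theorem 3.4]).

**(S1)** If $A$ and $C$ are disjoint nonempty convex subsets of a real locally convex space, with $A$ compact and $C$ closed, then $\max_A\ell<\inf_C\ell$ for some continuous linear functional $\ell$.

**(S2)** If $C\subseteq X$ is closed and convex, $p$ is an interior point of $C$ and $b$ is a boundary point, then $\ell(b)=\min_C\ell<\ell(p)$ for some $\ell\in X'$.

Applying (S1) in the weak* topology, with $A$ a single point, gives the usual formula

$$\partial\, i_D=\operatorname{cl}^*\operatorname{conv}D \tag{1}$$

for every nonempty bounded $D\subseteq X'$. Neither (S2) nor (1) is needed before Section 4.

## 3. Existence of a continuous superlinear cogauge

We begin by evaluating first a cogauge, and then a linear functional, along the rays in Definition 2.1. The second computation is a direct form of the ray argument in the proof of [7, Theorem 3.6].

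**Lemma 3.1.** *Let $C\in\mathcal K$ and $z\in X$.*

(i) *If $F$ is a superlinear cogauge of $C$ and $F(-z)\ge-1$, then $z\in\operatorname{oker}C$.*

(ii) *If $z\in\operatorname{oker}C$ and $\ell\in X'$ is bounded below on $C$, then $\ell(z)\le\inf_C\ell$.*

**Proof.** Let $c\in C$. In case (i), for every $t\ge1$,

$$F(z+t(c-z))\ \ge\ tF(c)+(t-1)F(-z)\ \ge\ t-(t-1)=1,$$

so that $z+t(c-z)\in C$. In case (ii), the affine function $t\mapsto\ell(z+t(c-z))$ is bounded below on $[1,+\infty)$. Hence its slope $\ell(c)-\ell(z)$ is nonnegative. □

We can now prove the main result.

**Theorem 3.2** ([7, Theorem 3.6]). *For $C\in\mathcal K$ the following conditions are equivalent:*

(a) *$C=[F\ge1]$ for some continuous superlinear function $F:X\to\mathbb R$;*

(b) *$0\in\operatorname{int}\operatorname{oker}C$;*

(c) *$C^\oplus$ is reducible.*

**Proof.** (a) ⇒ (b). The set $\{z:F(-z)>-1\}$ is open and contains the origin. By Lemma 3.1(i) it lies in $\operatorname{oker}C$.

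(b) ⇒ (c). Choose $M>0$ with $B_{1/M}\subseteq\operatorname{oker}C$. Let $\ell\in C^\oplus$ and put $m=\inf_C\ell\in[1,+\infty)$. Taking the supremum over $z\in B_{1/M}$ in Lemma 3.1(ii) gives $\|\ell\|\le Mm$. Thus $\ell/m\in C^\oplus\cap B_M$, and so $\ell\in\operatorname{shw}(C^\oplus\cap B_M)$. The opposite inclusion holds because $tC^\oplus\subseteq C^\oplus$ for $t\ge1$.

(c) ⇒ (a). Let $C^\oplus=\operatorname{shw}D$ with $D=C^\oplus\cap B_M$, and take any $x\notin C$. Since $C$ is coradiant, the segment $[0,x]$ misses $C$. By (S1) there is $\ell\in X'$ with

$$\max\{0,\ell(x)\}<\inf_C\ell .$$

The infimum is positive and finite, so we may rescale $\ell$ to make it equal to $1$. Then $\ell\in C^\oplus$, so $\ell=td$ with $d\in D$ and $t\ge1$, and $d(x)<1/t\le1$. The case $x=0$ shows that $D\ne\emptyset$. Hence $F=i_D$ is continuous and superlinear, and we have just seen that $F<1$ outside $C$. On $C$ we have $F\ge1$, because $D\subseteq C^\oplus$. □

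The proof also preserves the constant. If $F$ is $M$-Lipschitz, then $F(-z)\ge-1$ on $B_{1/M}$, and the other two implications leave $M$ unchanged. So, for $C\in\mathcal K$ and each fixed $M>0$, the set $C$ has an $M$-Lipschitz superlinear cogauge if and only if $B_{1/M}\subseteq\operatorname{oker}C$, and if and only if $C^\oplus=\operatorname{shw}(C^\oplus\cap B_M)$.

## 4. The greatest cogauge and its support set

A strongly shady set may have many continuous superlinear cogauges. To compare them we use two subsets of the reverse polar, both considered in [7].

**Definition 4.1.** For $C\in\mathcal K$ let

$$\Lambda=\{\ell\in C^\oplus:\ \ell(c)=1\text{ for some }c\in C\},\qquad Q=C^\oplus\cap(\operatorname{oker}C)^\circ .$$

The elements of $\Lambda$ are the *unitary supports* of $C$.

Every $\ell\in\Lambda$ has $\inf_C\ell=1$, so Lemma 3.1(ii) gives

$$\Lambda\subseteq Q. \tag{2}$$

The two polars in the definition of $Q$ correspond to the levels $1$ and $-1$ of a cogauge. This yields the comparison on which the section rests.

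**Proposition 4.2.** *If $F$ is a superlinear cogauge of $C\in\mathcal K$, then $Q\subseteq\partial F$.*

**Proof.** Let $\ell\in Q$. For every $y\in X$ we have, using Lemma 3.1(i) in the second line,

$$\begin{aligned}
F(y)\ge 1\quad&\Rightarrow\quad y\in C&&\Rightarrow\quad \ell(y)\ge1,\\
F(y)\ge -1\quad&\Rightarrow\quad -y\in\operatorname{oker}C&&\Rightarrow\quad \ell(y)\ge-1 .
\end{aligned}$$

If $\ell(x)<F(x)$ for some $x$, choose $r\ne0$ with $\ell(x)<r<F(x)$. Then $y=x/|r|$ violates one of the two lines. □

**Theorem 4.3** ([7, Theorems 4.5–4.7]). *Let $C$ be strongly shady and let $\gamma_C=i_\Lambda$. Then:*

(a) *$\gamma_C$ is a continuous superlinear cogauge of $C$;*

(b) *$F\le\gamma_C$ for every superlinear cogauge $F$ of $C$;*

(c) *$\partial\gamma_C=\operatorname{cl}^*\operatorname{conv}\Lambda=C^\oplus\cap(\operatorname{oker}C)^\circ$.*

**Proof.** (a) Fix $c\in C$. Taking $t=2$ in Definition 2.1 gives $2c-\operatorname{oker}C\subseteq C$, so $p=2c$ is an interior point of $C$.

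Let $x\notin C$. Some point $b$ strictly between $p$ and $x$ lies on the boundary of $C$. By (S2) there is $\ell\in X'$ with $\ell(b)=\min_C\ell<\ell(p)$, and therefore $\ell(x)<\ell(b)$. Being nonzero, $\ell$ takes a positive value on the neighbourhood $\operatorname{oker}C$ of the origin, so $\ell(b)>0$ by Lemma 3.1(ii). Thus $\ell/\ell(b)$ belongs to $\Lambda$ and is less than $1$ at $x$.

It follows that $\Lambda\ne\emptyset$ and, since $\Lambda\subseteq C^\oplus$, that $[\gamma_C\ge1]=C$. By (2), $\Lambda$ lies in the polar of a ball and is therefore bounded. Hence $\gamma_C$ is continuous and superlinear.

(b) By (2) and Proposition 4.2, $F\le\ell$ for every $\ell\in\Lambda$.

(c) The set $Q$ is convex and weak* closed. Proposition 4.2 applied to $\gamma_C$, followed by (1) and (2), gives

$$Q\subseteq\partial\gamma_C=\operatorname{cl}^*\operatorname{conv}\Lambda\subseteq Q .\qquad\square$$

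We close by observing that $\gamma_C$ can be computed from its two levels, without reference to $X'$. Let $\nu_A(x)=\sup\{\lambda>0:x\in\lambda A\}$, with $\sup\emptyset=0$, be the Minkowski cogauge of $A$. Let $\mu_A(x)=\inf\{\lambda>0:x\in\lambda A\}$ be its Minkowski gauge.

**Corollary 4.4.** *If $C$ is strongly shady, then $\operatorname{oker}C=\Lambda^\circ=-[\gamma_C\ge-1]$ and*

$$\gamma_C(x)=\nu_C(x)-\mu_{\operatorname{oker}C}(-x),\qquad\forall x\in X .$$

**Proof.** By (2), the definition of $\gamma_C$ and Lemma 3.1(i),

$$\operatorname{oker}C\subseteq\Lambda^\circ=-[\gamma_C\ge-1]\subseteq\operatorname{oker}C .$$

For $\lambda>0$, therefore, $-x\in\lambda\operatorname{oker}C$ means $\gamma_C(x)\ge-\lambda$, while $x\in\lambda C$ means $\gamma_C(x)\ge\lambda$. Hence $\mu_{\operatorname{oker}C}(-x)=\max\{-\gamma_C(x),0\}$ and $\nu_C(x)=\max\{\gamma_C(x),0\}$. □

The equality $\operatorname{oker}C=\Lambda^\circ$ is proved in [7, Theorem 4.4] for the wider class of closed convex coradiative sets, and is used there to construct $\gamma_C$. For strongly shady sets, the only case that construction requires, it is here a consequence of the construction.
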